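# On strong regularity of Lipschitz functions via scalarization and some applications to Kojima functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric regularity of a locally Lipschitz function $f$ can be read off the scalar functions $\langle e,f\rangle$. We show that the same holds for strong regularity. A locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$ is strongly regular at a point if and only if the weak slopes of the functions $\langle e,f\rangle$, $\|e\|=1$, are uniformly positive near this point. An equivalent condition is that, under every blow-up limit of $f$, every open half-space with the origin on its boundary has a nonempty and connected preimage. No directional differentiability, isolatedness of solutions or degree condition is assumed. For $f:\mathbb R^n\to\mathbb R^m$ the weak slope condition holds exactly when the metric regularity estimate is realized by solutions depending continuously on the data.

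We further show that for $n=m$ metric regularity implies strong regularity whenever the product of the Lipschitz modulus and the regularity modulus is below $\sqrt2$, or below $\sqrt3$ for gradients. These bounds are independent of the dimension. For $n>m$ the bound $\sqrt2$ yields continuous solutions and is optimal. Finally, we give an exact dual criterion for strong regularity of the Kojima function of a program with $C^2$ data and an arbitrary closed convex constraint set.

**Keywords:** metric regularity, strong regularity, weak slope, scalarization, Lipschitz quotient, Kojima function.

**AMS subject classification:** 49J52, 49J53, 58C15, 90C31.

## 1 Introduction

The Kojima function [17] turns the Karush-Kuhn-Tucker conditions of an optimization problem into a system of locally Lipschitz equations. If this function is metrically regular, the perturbed system has solutions satisfying a Lipschitz estimate. If it is strongly regular, these solutions are also locally unique. One would like to know what exactly separates the two properties.

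For polyhedral constraint sets they coincide, by a theorem of Dontchev and Rockafellar [7]. Fusek [11] studied a class of directionally differentiable functions containing the Kojima functions of nonlinear semidefinite programs. In this class, strong regularity is metric regularity together with a topological index $\pm1$. Ma and Sun [19] proved that the index condition is automatic for $C^2$-cone reducible sets, and that the equivalence fails for some semialgebraic convex sets. For subdifferentials of definable prox-regular functions, Ouyang and Milzarek [23] expressed the index by an Euler characteristic. The index arguments need the solutions to be isolated, which follows from directional differentiability by [10].

Three criteria are available for a general locally Lipschitz function $f$. Mordukhovich's criterion [22] is dual, in the sense that it involves only the scalarizations $\langle e,f\rangle$. It is exact, but it characterizes metric regularity. Clarke's condition [4] is also dual and implies strong regularity, but it is not necessary. Kummer's criterion [18] is exact for strong regularity, but it requires the strict graphical derivative of the vector function, which is hard to compute (cf. [12]).

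Our main result, Theorem 3.6, gives two exact dual criteria for strong regularity of an arbitrary locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$. Each strengthens a form of Mordukhovich's criterion in one place:

- Metric regularity means that the *strong* slopes of the scalarizations are uniformly positive (cf. [13]). Strong regularity means that their *weak* slopes are uniformly positive.
- Metric regularity means that the sets $\{u\mid\langle e,g(u)\rangle<0\}$ are *nonempty* for all blow-up limits $g$ of $f$ and all $e\ne0$. Strong regularity means that they are *nonempty and connected*.

The weak slope comes from nonsmooth critical point theory [6], [14]. Katriel [14] used mountain passes to show that certain local homeomorphisms are global ones; here local invertibility is the conclusion. The connectedness condition resembles Banchoff's two-piece property [2]. For underdetermined systems, continuous selections of solutions are known under Clarke's condition [1]. Theorem 3.2 characterizes a uniform version of this conclusion and gives its exact modulus.

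We then turn to well-conditioned functions. Globally Lipschitz and globally metrically regular functions are called Lipschitz quotients in [3], where it is asked whether such self-maps of $\mathbb R^n$ have discrete preimages. Maleva [20] proved that in the plane they are homeomorphisms if the product of the two constants is below 2. In higher dimensions this threshold gives local invertibility for mappings of bounded length distortion [15], whose preimages are known to be discrete. We obtain the threshold $\sqrt2$ in every dimension with no assumption on the preimages. We know of no earlier dimension-free result of this kind. The constant is optimal for underdetermined systems, but we do not determine the optimal constant for square systems.

Section 2 collects definitions and basic properties of metrically regular functions. The two criteria are proved in Section 3. Section 4 treats well-conditioned functions, gradients and Kojima functions.

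**Notation:** All spaces $\mathbb R^n$ carry the Euclidean norm, and $\|(x,y)\|:=\|x\|+\|y\|$ for pairs consisting of a point and a right-hand side. We write $B(x,r)$ for a closed ball, $S$ for the unit sphere, and $\operatorname{cl}$, $\operatorname{bd}$ for closure and boundary. Throughout, $f:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz, $y^0:=f(x^0)$, and
$$\rho(x,y):=\|f(x)-y\|.$$

## 2 Metrically regular functions

### 2.1 Three notions of regularity

The function $f$ is **metrically regular** at $x^0$ if there is $\kappa>0$ such that
$$d(x,f^{-1}(y))\le\kappa\,\rho(x,y)\tag{2.1}$$
for all $(x,y)$ near $(x^0,y^0)$. The infimum of these $\kappa$ is $\operatorname{reg}(f,x^0)$. The infimum of the Lipschitz constants of $f$ on neighborhoods of $x^0$ is $\operatorname{lip}(f,x^0)$.

We call $f$ **strongly regular** at $x^0$ if it is metrically regular at $x^0$ and injective near $x^0$. Then $f$ has a local inverse, and every $\kappa>\operatorname{reg}(f,x^0)$ is a Lipschitz constant for it near $y^0$. The following property lies between these two and is meaningful for $n>m$ as well.

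**Definition 2.1.** *The function $f$ is **continuously regular** at $x^0$ if there are $\kappa>0$, a neighborhood $W$ of $(x^0,y^0)$ and a continuous function $R:W\to\mathbb R^n$ such that*
$$f(R(x,y))=y,\qquad\|R(x,y)-x\|\le\kappa\,\rho(x,y)\qquad\forall(x,y)\in W.\tag{2.2}$$
*The infimum of these $\kappa$ is denoted by $\operatorname{creg}(f,x^0)$, with $\inf\emptyset=\infty$.*

Under (2.2), a continuous branch of solutions passes through every solution near $x^0$, and the solution sets are local retracts. Clearly $\operatorname{reg}\le\operatorname{creg}$. For a strongly regular function the local inverse serves as $R$, so the two moduli are equal.

### 2.2 Lifts and preimages

A **$\kappa$-lift from $x$ to $y$** is a $\kappa$-Lipschitz path $\gamma:[0,\rho(x,y)]\to\mathbb R^n$ with $\gamma(0)=x$ such that $f\circ\gamma$ runs through the segment from $f(x)$ to $y$ at unit speed. The next two lemmas are standard.

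**Lemma 2.2.** *Let $f$ be metrically regular at $x^0$ and let $\kappa>\operatorname{reg}(f,x^0)$. For all sufficiently small $r>0$, there is a $\kappa$-lift from every $x\in B(x^0,r)$ to every $y\in B(y^0,r)$.*

*Proof.* Let (2.1) hold on $B(x^0,r_1)\times B(y^0,r_1)$. Take $r\le r_1$ so small that $f(x)\in B(y^0,r_1)$ and $r+\kappa\rho(x,y)\le r_1$ for all $x,y$ as in the statement. Divide the segment from $f(x)$ to $y$ into $k$ equal parts. Starting at $x$, choose successively a nearest preimage of the next division point. By (2.1), this yields a $\kappa$-Lipschitz polygonal path in $B(x^0,r_1)$. The Arzelà-Ascoli theorem gives a limit path as $k\to\infty$, and it is a $\kappa$-lift. $\square$

**Lemma 2.3.** *Let $n=m$, $a'\ne b'$ and $f(a')=f(b')$. Let $f$ be metrically regular at $a'$ and $b'$. Then there are points $a\neq b$, arbitrarily close to $a'$ and $b'$ respectively, such that $f(a)=f(b)=:y$ and all points of $f^{-1}(y)$ are isolated.*

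*Proof.* Every $y$ near $f(a')$ has one preimage near $a'$ and another near $b'$. By the area formula [9, Section 3.3], for every ball $B$,
$$\int_{\mathbb R^n}\#(f^{-1}(y)\cap B)\,dy=\int_B|\det Df(x)|\,dx<\infty.$$
Hence almost every $y$ has only finitely many preimages in each ball. $\square$

### 2.3 Tangent functions

A **tangent function** of $f$ at $x^0$ is a locally uniform limit $g$ of functions
$$g_k(u):=\frac{f(x^k+t_ku)-f(x^k)}{t_k},\qquad x^k\to x^0,\quad t_k\searrow0.\tag{2.3}$$
We denote the set of tangent functions by $\mathcal Tf(x^0)$. Every sequence (2.3) has a convergent subsequence, and every limit is Lipschitz with constant $\operatorname{lip}(f,x^0)$. If $f$ is directionally differentiable at $x^0$, then $f'(x^0;\cdot)\in\mathcal Tf(x^0)$. For $e\in\mathbb R^m$ put
$$\Omega(g,e):=\{u\in\mathbb R^n\mid\langle e,g(u)\rangle<0\}.$$
The following lemma restates Mordukhovich's criterion.

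**Lemma 2.4.** *The function $f$ is metrically regular at $x^0$ if and only if $\Omega(g,e)\neq\emptyset$ for all $g\in\mathcal Tf(x^0)$ and $e\in S$. In this case every $g\in\mathcal Tf(x^0)$ satisfies*
$$d(u,g^{-1}(v))\le\operatorname{reg}(f,x^0)\,\|g(u)-v\|\qquad\forall u\in\mathbb R^n,\ \forall v\in\mathbb R^m.\tag{2.4}$$

*Proof.* Assume (2.1) and fix $u,v$. For large $k$ there is $u^k$ with $g_k(u^k)=v$ and $\|u^k-u\|\le\kappa\|g_k(u)-v\|$. Passing to a cluster point and letting $\kappa\searrow\operatorname{reg}(f,x^0)$ gives (2.4). In particular, $g$ is onto.

Now let $f$ fail to be metrically regular. Then there are $x^k\to x^0$ and $y^k$ with
$$\rho_k:=\rho(x^k,y^k)\le k^{-2},\qquad d(x^k,f^{-1}(y^k))>k\rho_k.$$
Let $p^k$ minimize $\rho(\cdot,y^k)+\|\cdot-x^k\|/k$. We have $\|p^k-x^k\|\le k\rho_k$. Hence $p^k\to x^0$ and $f(p^k)-y^k=\tau_ke^k$ with $0<\tau_k\le\rho_k$ and $e^k\in S$.

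Form $g_k$ with the base points $p^k$ and $t_k:=\tau_k/k$. Minimality gives
$$\|ke^k+g_k(u)\|-k\ge-\|u\|/k\qquad\forall u.$$
Along a subsequence $e^k\to e$ and $g_k\to g$, and the left side tends to $\langle e,g(u)\rangle$. Thus $\Omega(g,e)=\emptyset$. $\square$

### 2.4 The weak slope

Let $h:\mathbb R^n\to\mathbb R$ be continuous. Its **weak slope** $|dh|(x)$, see [6], is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous function $H:B(x,\delta)\times[0,\delta]\to\mathbb R^n$ with
$$\|H(z,t)-z\|\le t,\qquad h(H(z,t))\le h(z)-\sigma t.\tag{2.5}$$
So the weak slope measures descent that depends continuously on the starting point. We set
$$\sigma(f,x^0):=\lim_{r\searrow0}\ \inf\{|d\langle e,f\rangle|(x)\mid x\in B(x^0,r),\ e\in S\}.$$

## 3 Strong regularity and scalarization

### 3.1 Weak slopes and continuous regularity

We first show that one continuous descent step suffices for continuous regularity. For $r>0$ let
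$$O_r:=\{(x,y)\mid\|x-x^0\|<r,\ \|y-y^0\|<r,\ f(x)\ne y\}.$$

**Lemma 3.1.** *Let $r,\sigma>0$. Suppose that $T:O_r\to\mathbb R^n$ and $s:O_r\to(0,\infty)$ are continuous and satisfy*
$$\|T(x,y)-x\|\le s(x,y),\qquad\rho(T(x,y),y)\le\rho(x,y)-\sigma s(x,y).\tag{3.1}$$
*Then $\operatorname{creg}(f,x^0)\le1/\sigma$.*

*Proof.* Put $T(x,y):=x$ and $s(x,y):=0$ if $f(x)=y$. Since $s\le\rho/\sigma$, both extensions are continuous. Choose a compact neighborhood $W$ of $(x^0,y^0)$ on which
$$\|x-x^0\|+\rho(x,y)/\sigma\le r/2,\qquad\|y-y^0\|\le r/2.$$
For $(x,y)\in W$ define $x_0:=x$, $x_{k+1}:=T(x_k,y)$ and $\rho_k:=\rho(x_k,y)$. By induction, the iterates stay in $B(x^0,r/2)$ and
$$\|x_l-x_k\|\le\sum_{j=k}^{l-1}s(x_j,y)\le\frac{\rho_k-\rho_l}{\sigma}\qquad(l>k).\tag{3.2}$$
Hence they converge to a point $R(x,y)$ with $s(R(x,y),y)=0$. This means $f(R(x,y))=y$, and (3.2) gives the estimate in (2.2) with $\kappa=1/\sigma$.

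The continuous functions $\rho_k$ decrease to zero on $W$. By Dini's theorem they converge uniformly. By (3.2) the functions $x_k$ converge uniformly too, so $R$ is continuous. $\square$

**Theorem 3.2.** *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R^m$ is continuously regular at $x^0$ if and only if $\sigma(f,x^0)>0$. Moreover,*
$$\operatorname{creg}(f,x^0)=1/\sigma(f,x^0).$$

*Proof.* Let $R$ satisfy (2.2). For $x$ near $x^0$ and $e\in S$, the function
$$H(z,t):=R(z,f(z)-te/\kappa)$$
satisfies (2.5) with $h=\langle e,f\rangle$ and $\sigma=1/\kappa$. Hence $\sigma(f,x^0)\ge1/\operatorname{creg}(f,x^0)$.

Conversely, let $0<\sigma<\sigma_1<\sigma(f,x^0)$. Choose $r,L>0$ such that $f$ is $L$-Lipschitz on $B(x^0,r)$ and all scalarizations with $e\in S$ have weak slope greater than $\sigma_1$ there. We construct $T$ and $s$ satisfying (3.1).

Fix $w=(x,y)\in O_r$ and put $e:=(f(x)-y)/\rho(x,y)$. Take $H_w$ satisfying (2.5) for $\langle e,f\rangle$ and $\sigma_1$. Write $\Delta:=f(H_w(x',t))-f(x')$, so that $\|\Delta\|\le Lt$ for $x'$ near $x$ and small $t$. The norm is continuously differentiable near $f(x)-y$, and its gradient at this point is $e$. Hence there is $\delta_w>0$ such that
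$$\rho(H_w(x',t),y')\le\rho(x',y')+\langle e,\Delta\rangle+\frac{\sigma_1-\sigma}{L}\|\Delta\|\le\rho(x',y')-\sigma t\tag{3.3}$$
whenever $\|(x',y')-w\|\le\delta_w$ and $0\le t\le\delta_w$.

We compose these local deformations as in [5], keeping $y$ fixed. Take a locally finite continuous partition of unity $\{\theta_i\}_{i\ge1}$ on $O_r$ such that each $\operatorname{supp}\theta_i$ lies within distance $\delta_i/2$ of some $w_i\in O_r$. Here $\delta_i:=\delta_{w_i}$, and we write $H_i:=H_{w_i}$. The function
$$\mu(w):=\min\{\delta_i/2\mid w\in\operatorname{supp}\theta_i\}$$
is locally bounded away from zero. Therefore
$$s(w):=\inf_{w'\in O_r}\big(\mu(w')+\|w-w'\|\big)$$
is positive and continuous, and $s\le\mu$.

For $w=(x,y)\in O_r$ put $z_0(w):=x$ and
$$z_i(w):=\begin{cases}H_i\big(z_{i-1}(w),\,s(w)\theta_i(w)\big)&\text{if }w\in\operatorname{supp}\theta_i,\\ z_{i-1}(w)&\text{otherwise.}\end{cases}$$
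By induction, $\|z_i(w)-x\|\le s(w)\sum_{j\le i}\theta_j(w)$. For $w\in\operatorname{supp}\theta_i$, the pair $(z_{i-1}(w),y)$ is thus within distance $\delta_i$ of $w_i$. So each step is well defined and (3.3) applies to it.

Each $z_i$ is continuous because $H_i(z,0)=z$. Locally the sequence $\{z_i\}$ is eventually constant, so $T:=\lim z_i$ is continuous. Summing (3.3) over the steps gives (3.1). Lemma 3.1 yields $\operatorname{creg}(f,x^0)\le1/\sigma$, and we let $\sigma\nearrow\sigma(f,x^0)$. $\square$

### 3.2 Passes of the residual

Our next goal is to detect nonuniqueness of solutions by a single scalar function.

**Definition 3.3.** *A point $p$ is a **$\kappa$-pass** for $y$ if $\tau:=\rho(p,y)>0$ and the following holds. The set $\{x\mid\rho(x,y)<\tau\}$ is the union of two disjoint open sets $C,C'$, and there are $\kappa$-lifts $\gamma,\gamma'$ from $p$ to $y$ with*
$$\gamma(t)\in C,\qquad\gamma'(t)\in C'\qquad\forall t\in(0,\tau].$$

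**Lemma 3.4.** *Let $f:\mathbb R^n\to\mathbb R^n$ be metrically regular but not strongly regular at $x^0$, and let $\kappa>\operatorname{reg}(f,x^0)$. Then every neighborhood of $(x^0,y^0)$ contains a pair $(p,y)$ such that $p$ is a $\kappa$-pass for $y$.*

*Proof.* Take $r$ from Lemma 2.2 and a Lipschitz constant $L$ for $f$ on $B(x^0,r)$. Let $\delta>0$ satisfy $L\delta\le r$ and $(1+2\kappa L)\delta<r$.

The function $f$ is metrically regular at all points near $x^0$, and it is injective on no neighborhood of $x^0$. By Lemma 2.3 there are distinct $a,b\in B(x^0,\delta)$ with $f(a)=f(b)=:y$ such that $a$ is isolated in $f^{-1}(y)$. Note that $\|y-y^0\|\le L\delta$. We abbreviate $\rho(x):=\rho(x,y)$.

Let $C_t$ be the connected component of the open set $\{\rho<t\}$ that contains $a$, and put
$$\tau:=\sup\{t>0\mid C_t\cap f^{-1}(y)=\{a\}\}.$$
Since $a$ is isolated, $\tau>0$. Since $\rho\le2L\delta$ on the segment $[a,b]$, we have $\tau\le2L\delta$. The set $C:=C_\tau$ is path connected, so it is the union of the sets $C_t$ with $t<\tau$. Hence $a$ is the only point of $f^{-1}(y)$ in $C$.

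We first localize $C$. For $x\in C\cap B(x^0,r)$, the residual decreases along a $\kappa$-lift from $x$ to $y$. Such a lift stays in $C$ and must end at $a$, so $\|x-a\|\le\kappa\tau$. Since $C$ is connected,
$$C\subset B(x^0,(1+2\kappa L)\delta).\tag{3.4}$$

The set $C':=\{\rho<\tau\}\setminus C$ is the union of the remaining components, so it is open. We claim that $\operatorname{cl}C\cap\operatorname{cl}C'\neq\emptyset$. Otherwise, by (3.4), there is an open set $N$ with
$$\operatorname{cl}C\subset N,\qquad\operatorname{cl}N\subset B(x^0,r)\setminus\operatorname{cl}C'.$$
By Lemma 2.2, every $x\in B(x^0,r)$ with $\rho(x)\le\tau$ belongs to $\operatorname{cl}\{\rho<\tau\}=\operatorname{cl}C\cup\operatorname{cl}C'$. This set misses $\operatorname{bd}N$. Hence $t:=\min_{\operatorname{bd}N}\rho$ is greater than $\tau$, and $C_t\subset N$. Every point of $f^{-1}(y)\cap N$ lies in $C$ and therefore equals $a$. This contradicts the definition of $\tau$ and proves the claim.

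Take $p\in\operatorname{cl}C\cap\operatorname{cl}C'$. It belongs to neither of the two disjoint open sets, so $\rho(p)=\tau$. Choose points of $C$ tending to $p$ and $\kappa$-lifts from them to $y$. These lifts lie in $C$, and a subsequence converges to a $\kappa$-lift $\gamma$ from $p$ to $y$. For $t>0$,
$$\gamma(t)\in\operatorname{cl}C\cap\{\rho<\tau\}=C.$$
The same argument for $C'$ gives $\gamma'$. Thus $p$ is a $\kappa$-pass for $y$. By (3.4), $(p,y)\to(x^0,y^0)$ as $\delta\to0$. $\square$

**Lemma 3.5.** *Let $p^k$ be $\kappa$-passes for $y^k$, with $\kappa$ fixed and $p^k\to\bar x$. Write $f(p^k)-y^k=\tau_ke^k$ with $e^k\in S$. Let $t_k\searrow0$ and $t_k/\tau_k\to0$. Suppose that $e^k\to e$ and that the functions (2.3) with base points $p^k$ converge to $g$. Then $\Omega(g,e)$ is disconnected.*

*Proof.* Let $C_k,C_k',\gamma_k,\gamma_k'$ be as in Definition 3.3. The points
$$u_k:=\frac{\gamma_k(t_k)-p^k}{t_k},\qquad u_k':=\frac{\gamma_k'(t_k)-p^k}{t_k}$$
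have norm at most $\kappa$, and $g_k$ maps both to $-e^k$. Along a subsequence they converge to points $u,u'\in\Omega(g,e)$. Moreover, locally uniformly in $w$,
$$\frac{\rho(p^k+t_kw,y^k)-\tau_k}{t_k}=\Big\|\frac{\tau_k}{t_k}e^k+g_k(w)\Big\|-\frac{\tau_k}{t_k}\ \longrightarrow\ \langle e,g(w)\rangle.\tag{3.5}$$

Suppose that the open set $\Omega(g,e)$ is connected. Then it contains a compact connected set $Q$ with $u$ and $u'$ in its interior. By (3.5), for large $k$ the connected set $p^k+t_kQ$ lies in $C_k\cup C_k'$. It contains both $\gamma_k(t_k)\in C_k$ and $\gamma_k'(t_k)\in C_k'$, which is impossible. $\square$

### 3.3 The main result

**Theorem 3.6.** *For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$, the following are equivalent:*

- *(i) $f$ is strongly regular at $x^0$,*
- *(ii) $f$ is continuously regular at $x^0$,*
- *(iii) $\sigma(f,x^0)>0$,*
- *(iv) $\Omega(g,e)$ is nonempty and connected for all $g\in\mathcal Tf(x^0)$ and $e\in S$.*

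*In this case the Lipschitz modulus of the local inverse at $y^0$ equals $1/\sigma(f,x^0)$.*

*Proof.* We observed (i)$\Rightarrow$(ii) in Section 2.1, together with the equality of the moduli. Theorem 3.2 gives (ii)$\Leftrightarrow$(iii) and then the formula for the modulus.

(ii)$\Rightarrow$(i): This is the known argument for continuous selections, cf. [16]. The function $R(x^0,\cdot)$ is a continuous right inverse of $f$, hence injective, and it maps $y^0$ to $x^0$. By invariance of domain, its image is a neighborhood of $x^0$. On this image $f$ is injective.

(i)$\Rightarrow$(iv): The inequality $\|x-x'\|\le\kappa\|f(x)-f(x')\|$ holds near $x^0$ and passes to every $g\in\mathcal Tf(x^0)$. By (2.4), $g$ is also onto. So $g$ is a homeomorphism of $\mathbb R^n$, and $\Omega(g,e)$ is homeomorphic to a half-space.

(iv)$\Rightarrow$(i): By Lemma 2.4, $f$ is metrically regular at $x^0$. If it is not strongly regular, Lemma 3.4 gives $\kappa$-passes $p^k\to x^0$ for points $y^k\to y^0$. Put $t_k:=\rho(p^k,y^k)/k$ and pass to a subsequence. Lemma 3.5 then contradicts (iv). $\square$

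**Remark:** For a metrically regular square system, $\sigma(f,x^0)$ can take only the two values $0$ and $1/\operatorname{reg}(f,x^0)$.

Directional derivatives suffice for the connectedness test when they exist. The next statement replaces the index condition of [11, Theorem 3.4] and needs no piecewise smoothness.

**Corollary 3.7.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, directionally differentiable near $x^0$, and metrically regular at $x^0$. Then $f$ is strongly regular at $x^0$ if and only if the sets*
$$\{u\mid\langle e,f'(x;u)\rangle<0\},\qquad e\in S,$$
*are connected for all $x$ in a neighborhood of $x^0$.*

*Proof.* Strong regularity persists at nearby points $x$, and $f'(x;\cdot)\in\mathcal Tf(x)$. So necessity follows from Theorem 3.6. If strong regularity fails, Lemma 3.4 gives a pass $p$ arbitrarily close to $x^0$. Apply Lemma 3.5 to the constant sequence $p^k=p$, for which $g=f'(p;\cdot)$. $\square$

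## 4 Some applications to well-conditioned functions and Kojima functions

### 4.1 A dimension-free threshold

For a function that is metrically regular at $x^0$, define the condition number
$$c(f,x^0):=\operatorname{lip}(f,x^0)\cdot\operatorname{reg}(f,x^0)\ge1.$$
A small condition number forces the solution sets to be nearly convex.

**Lemma 4.1.** *Let $L>1$, let $f$ be $L$-Lipschitz near $x^0$, and let (2.1) hold near $(x^0,y^0)$ with $\kappa=1$. Let $z_1,\dots,z_k$ be sufficiently close to $x^0$, let $y$ be sufficiently close to $y^0$, and let $\rho(z_i,y)\le\eta$ for all $i$. Then every convex combination $z=\sum\lambda_iz_i$ satisfies*
$$\rho(z,y)\le\eta+\sqrt{(L^2-1)V},\qquad V:=\sum\lambda_i\|z_i-z\|^2.\tag{4.1}$$
*If the assumptions on $f$ hold globally, no closeness is needed.*

*Proof.* We may assume $D:=\rho(z,y)-\eta>0$. Put $t:=D/(L^2-1)$ and $e:=(f(z)-y)/\rho(z,y)$. By (2.1) there is a point $q$ with
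$$f(q)=f(z)+te,\qquad\|q-z\|\le t.$$
In the local case $t$ is small, so all points involved lie where the assumptions hold. We obtain
$$L\|q-z_i\|\ge\rho(q,y)-\eta=t+D=L^2t.$$
Squaring and averaging gives
$$L^2t^2\le\sum\lambda_i\|q-z_i\|^2=\|q-z\|^2+V\le t^2+V.$$
Hence $D^2=(L^2-1)^2t^2\le(L^2-1)V$. $\square$

For $L<\sqrt2$, inequality (4.1) is a form of Michael's paraconvexity [21]. The averaging in the next proof follows his method.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and metrically regular at $x^0$, with $c:=c(f,x^0)<\sqrt2$. Then*
$$\operatorname{creg}(f,x^0)\le\frac{\operatorname{reg}(f,x^0)}{1-\sqrt{c^2-1}}.\tag{4.2}$$
*In particular, $f$ is strongly regular at $x^0$ if $n=m$. For all $n>m\ge1$ there is a function with condition number $\sqrt2$ that is not continuously regular.*

*Proof.* Choose $\kappa>\operatorname{reg}(f,x^0)$ and $L$ with $\kappa\operatorname{lip}(f,x^0)<L<\sqrt2$. Replace $f$ by $\kappa f$, so that Lemma 4.1 applies. Put $\alpha:=\sqrt{L^2-1}<1$, and take $\varepsilon>0$ with
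$$\beta:=\varepsilon+(1+\varepsilon)\alpha<1.$$

Let $r$ be small. For each $w'=(x',y')\in O_r$ choose $z(w')\in f^{-1}(y')$ with $\|z(w')-x'\|\le\rho(w')$. The pairs $w=(x,y)\in O_r$ satisfying
$$\|z(w')-x\|<(1+\varepsilon)\rho(w),\qquad\|y'-y\|<\varepsilon\rho(w)$$
form an open neighborhood of $w'$. Take a locally finite partition of unity $\{\theta_i\}$ subordinate to this cover, with corresponding points $z_i$. Define
$$T:=\sum\theta_iz_i,\qquad s:=(1+\varepsilon)\rho.$$
Then $\|T(w)-x\|\le s(w)$, and
$$\sum\theta_i(w)\|z_i-T(w)\|^2\le\sum\theta_i(w)\|z_i-x\|^2\le s(w)^2.$$
Lemma 4.1 with $\eta=\varepsilon\rho(w)$ gives $\rho(T(w),y)\le\beta\rho(w)$. Thus (3.1) holds with $\sigma=(1-\beta)/(1+\varepsilon)$. Apply Lemma 3.1, undo the scaling, and let $\varepsilon\to0$, $\kappa\to\operatorname{reg}(f,x^0)$ and $L\to c$. This proves (4.2). The statement for $n=m$ follows from Theorem 3.6.

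For $n>m$ consider
$$f(x):=(|x_1|-|x_2|,\,x_3,\dots,x_{m+1}).$$
Its Lipschitz modulus at the origin is $\sqrt2$. Its regularity modulus is 1, since the first component can be raised or lowered at unit rate by increasing $|x_1|$ or $|x_2|$.

Suppose that $R$ satisfies (2.2), and let $y=(\tau,0,\dots,0)$ with small $\tau>0$. The path $t\mapsto R((t,0,\dots,0),y)$, $|t|\le\tau$, joins the points $(\pm\tau,0,\dots,0)$ within $f^{-1}(y)$. This is impossible, because $|x_1|\ge\tau$ on $f^{-1}(y)$. $\square$

**Example 4.3.** Identify $\mathbb R^2$ with $\mathbb C$, and let $f(z):=z\exp(i\varepsilon\log|z|)$ with $f(0):=0$ and $\varepsilon>0$. Up to rotations, its derivatives are shears with parameter $\varepsilon$. Its inverse has the same form with $-\varepsilon$. Hence $c(f,0)\to1$ as $\varepsilon\to0$.

This function is not directionally differentiable at the origin. Its derivatives at $z$ and $\exp(-\pi/\varepsilon)z$ are opposite, so Clarke's generalized Jacobian at the origin contains the zero matrix. Thus the assumptions of Theorem 4.2 imply neither those of [4] nor those of [11].

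### 4.2 Global inversion and gradients

**Theorem 4.4.** *Let $g:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and satisfy*
$$d(x,g^{-1}(y))\le\|g(x)-y\|\qquad\forall x,y\in\mathbb R^n.$$
*Assume that $L<\sqrt2$, or that $g$ is a gradient and $L<\sqrt3$. Then $g$ is a bijection with a 1-Lipschitz inverse.*

*Proof.* We may assume $L>1$, and it suffices to prove injectivity. Suppose that $g$ is not injective. By Lemma 2.3, some set $g^{-1}(y)$ has at least two points and consists of isolated points. Take one of them, $a$, and a nearest other one, $b$.

After translations of the domain and the range, $y=0$, $a=rw$ and $b=-rw$ with $r>0$ and $w\in S$. The open ball of radius $r$ around the origin contains no zero of $g$. Hence $v^0:=g(0)$ satisfies
$$\|v^0\|\ge r.\tag{4.3}$$
Lemma 4.1 gives $\|v^0\|\le r\sqrt{L^2-1}$. Thus $L\ge\sqrt2$.

Now let $g=\nabla\varphi$. We use the well-known inequality (cf. [24])
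$$\Big|\varphi(x')-\varphi(x)-\tfrac12\langle g(x)+g(x'),x'-x\rangle\Big|\le\frac L4\|x'-x\|^2-\frac1{4L}\|g(x')-g(x)\|^2.\tag{4.4}$$
To obtain it, compare the upper quadratic bound for $\varphi$ based at $x$ with the lower one based at $x'$, at the point $\frac12(x+x')+\frac1{2L}(g(x')-g(x))$. Then interchange $x$ and $x'$.

Every $v$ has a preimage $z$ with $\|z\|\le\|v-v^0\|$. Applying (4.4) to the pairs $(a,z)$ and $(b,z)$ gives
$$\big|\varphi(b)-\varphi(a)+r\langle v,w\rangle\big|\le\frac L2\big(\|v-v^0\|^2+r^2\big)-\frac{\|v\|^2}{2L}.$$
Use this for $v=\bar v+tw$ and $v=\bar v-tw$ to eliminate $\varphi(b)-\varphi(a)$. We get
$$2rt\le L\big(\|\bar v-v^0\|^2+t^2+r^2\big)-\frac{\|\bar v\|^2+t^2}{L}.$$
With $M:=L^2-1$, $\bar v:=L^2v^0/M$ and $t:=Lr/M$, this becomes
$$\|v^0\|^2+r^2\le Mr^2.$$
By (4.3), $M\ge2$, that is, $L\ge\sqrt3$. $\square$

**Corollary 4.5.** *Let $\varphi:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient that is metrically regular at $x^0$. If $c(\nabla\varphi,x^0)<\sqrt3$, then $\nabla\varphi$ is strongly regular at $x^0$.*

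*Proof.* Every $g\in\mathcal T(\nabla\varphi)(x^0)$ is a locally uniform limit of gradients, hence a gradient. By (2.4), Theorem 4.4 applies to $\operatorname{reg}(\nabla\varphi,x^0)\,g$. So $g$ is a homeomorphism, and Theorem 3.6(iv) holds. $\square$

**Remark:** For square systems with $n\ge2$, the constants $\sqrt2$ and $\sqrt3$ cannot be raised above 2 and 3, respectively. The function $z\mapsto z^2/|z|$ on $\mathbb C$ has condition number 2 and is not locally injective at the origin.

For gradients, take $\frac12(x_1^2-3x_2^2)$ on the sector $\sqrt3|x_2|\le x_1$ and extend it to the plane by successive odd reflections. The gradient is piecewise linear with singular values 1 and 3, and it covers the punctured plane twice. Its condition number is 3. Both examples extend to higher dimensions by adding identity coordinates.

It is conjectured in [8] that no bound on the condition number is needed at a local minimizer. Our results do not settle this conjecture.

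### 4.3 Kojima functions for arbitrary closed convex sets

Consider the problem
$$\min_{x\in\mathbb R^n}\varphi(x)\quad\text{s.t.}\quad G(x)\in K,$$
where $\varphi:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^p$ are $C^2$, and $K\subset\mathbb R^p$ is nonempty, closed and convex. With the projection $\Pi$ onto $K$, its Kojima function is
$$F(x,z):=\begin{pmatrix}\nabla\varphi(x)+DG(x)^T(z-\Pi(z))\\ G(x)-\Pi(z)\end{pmatrix}.$$
Fix $(x^0,z^0)$ and put $J:=DG(x^0)$. Let $A$ be the Hessian of $\varphi+\langle z^0-\Pi(z^0),G\rangle$ at $x^0$.

For $P\in\mathcal T\Pi(z^0)$ and $a,b\in\mathbb R^p$ consider the set
$$\{w\in\mathbb R^p\mid\langle a,P(w)\rangle+\langle b,w-P(w)\rangle<0\}.\tag{4.5}$$
Let $N_0$ consist of the pairs $(a,b)$ for which (4.5) is empty for some $P$. Let $N_1\supset N_0$ consist of those for which it is empty or disconnected for some $P$. Both cones depend only on $K$ and $z^0$.

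**Theorem 4.6.** *The Kojima function $F$ is strongly regular at $(x^0,z^0)$ if and only if*
$$A\xi+J^T\eta=0,\quad(-\eta,J\xi)\in N_1\quad\Longrightarrow\quad(\xi,\eta)=0.\tag{4.6}$$
*It is metrically regular there if and only if (4.6) holds with $N_0$ in place of $N_1$.*

*Proof.* Since $\varphi$ and $G$ are $C^2$, the tangent functions of $F$ at $(x^0,z^0)$ are exactly the functions
$$g(u,w)=\big(Au+J^T(w-P(w)),\ Ju-P(w)\big),\qquad P\in\mathcal T\Pi(z^0).$$
For $e=(\xi,\eta)$ we have
$$\langle e,g(u,w)\rangle=\langle A\xi+J^T\eta,u\rangle-\langle\eta,P(w)\rangle+\langle J\xi,w-P(w)\rangle.$$
If $A\xi+J^T\eta\ne0$, then $\Omega(g,e)$ is the region below the graph of a continuous function. It is therefore nonempty and connected. Otherwise $\Omega(g,e)$ is the product of $\mathbb R^n$ and the set (4.5) with $(a,b)=(-\eta,J\xi)$. The two assertions now follow from Theorem 3.6 and Lemma 2.4. $\square$

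So for every closed convex set the two regularity properties are governed by the same adjoint system. They differ exactly when this system has a nontrivial solution for $N_1$ and none for $N_0$.

**Example 4.7.** Let $P$ be the projection onto a closed convex cone $C$ with polar $C^\circ$. Up to a linear direct summand, the directional derivatives of polyhedral and semidefinite projections have this form. Put
$$C_a:=\{x\in C\mid\langle a,x\rangle<0\},\qquad C_b^\circ:=\{s\in C^\circ\mid\langle b,s\rangle<0\}.$$
Then (4.5) is empty exactly when both sets are empty. It is disconnected exactly when both are nonempty and no $x\in C_a$ is orthogonal to an $s\in C_b^\circ$.

Indeed, by Moreau's decomposition, (4.5) consists of the sums $x+s$ of orthogonal vectors $x\in C$, $s\in C^\circ$ with $\langle a,x\rangle+\langle b,s\rangle<0$. One of the two terms is negative. Shrinking the other vector to zero joins $x+s$, within (4.5), to one of the convex sets $C_a$, $C_b^\circ$.

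An orthogonal pair in $C_a\times C_b^\circ$ joins these two sets to each other. If no such pair exists, the conditions $\langle a,x\rangle<0$ and $\langle b,s\rangle<0$ split (4.5) into two disjoint open parts.
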